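# A short proof of the central limit theorem for α-mixing point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Biscio and Waagepetersen for multivariate statistics of non-stationary spatial point processes. The statistics are sums of local contributions from the cubes of a grid. As in the original theorem, we assume a polynomial α-mixing rate, uniformly bounded moments of a matching order greater than two, and a covariance matrix that grows at least in proportion to the number of cubes. The proof writes the error in the Gaussian differential equation for the characteristic function as an exact sum over pairs of cubes, and applies dominated convergence to this sum. It uses no truncation, no blocking and no neighbourhoods growing with the sample size. The only result on mixing that it needs is the classical covariance inequality.

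*Keywords:* α-mixing, central limit theorem, characteristic function, random field, spatial point process, Stein–Tikhomirov method.

## 1 Introduction

Suppose that a point process $\mathbf X$ on $\mathbb R^d$ is recorded in a bounded window $W$. Many estimators and estimating functions are sums over tuples of nearby points of $\mathbf X\cap W$. Cutting space into cubes and grouping the tuples by the cube containing their first point gives

$$
T_W(\mathbf X)=\sum_{\mathbf l} f_{\mathbf l,W}(\mathbf X), \tag{1.1}
$$

where each term depends only on the points in or near one cube. Biscio and Waagepetersen (2018, Theorem 3.1) proved that such statistics are asymptotically normal under mixing, moment and variance conditions, recalled in Section 3. Their result allows non-stationary processes, windows of any shape, and cubes that grow with the window. The purpose of this paper is to give a simpler proof of it.

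Several methods are available for sums of mixing variables. The oldest is Bernstein's blocking (Ibragimov and Linnik, 1971), which for (1.1) requires additional assumptions, as Biscio and Waagepetersen explain in their supplement. They follow instead Bolthausen (1982), whose use of the method of Stein (1972) was carried over to non-stationary fields by Guyon (1995), Karácsony (2006) and Jenish and Prucha (2009). On this route one truncates the summands, removes around each site a neighbourhood whose radius grows at a tuned rate, and estimates three error terms. One of these is a fourfold sum of covariances. Lindeberg's replacement method is a further possibility. It was developed by Dedecker (1998), chiefly for stationary fields, and by Neumann (2013) for triangular arrays of sequences.

The work closest to ours concerns rates of convergence. Tikhomirov (1980) studied mixing sequences through the differential equation $\phi'(t)+t\phi(t)=0$ satisfied by the standard normal characteristic function. Sunklodas (2007) expanded Stein's equation by removing the summands in order of their distance from a given index, and Leppänen and Stenlund (2020) developed his expansion for bounded non-stationary sequences. Related uses of Stein's method are found in Austern and Orbanz (2022) for group-invariant distributions. They also appear in Liu and Austern (2022) for stationary fields and in Cong et al. (2026) for statistics of marked point processes with a stationary ground process, in both cases under moments of order at least three.

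We borrow the differential equation from Tikhomirov and the removal by distance from Sunklodas. Our contribution is the observation that, for the limit theorem, the expansion can be stopped after its first step. For the standardised sum of a centred field $\{Y_{\mathbf k}\}$ with $N$ sites, that step gives the identity

$$
\phi'(t)+t\phi(t)=-\frac tN\sum_{\mathbf k,\mathbf l}\mathbb E\big[Y_{\mathbf k}Y_{\mathbf l}\,(U_{\mathbf k\mathbf l}-\phi(t))\big],\qquad |U_{\mathbf k\mathbf l}|\le 1. \tag{1.2}
$$

Only two unbounded factors occur in each term, so nothing has to be truncated. Under the assumptions of the theorem, the terms are dominated by a summable function of $\mathbf l-\mathbf k$ and tend to zero when $\mathbf l-\mathbf k$ is fixed. Dominated convergence then finishes the proof.

Section 2 fixes notation and states the covariance inequality. The theorem is given in Section 3, and Section 4 compares the proof with earlier ones. The Appendix contains the complete proof. We do not treat the subsampling variance estimator that Biscio and Waagepetersen also study.

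## 2 Mixing coefficients for point processes and random fields

A point process is a random locally finite subset of $\mathbb R^d$. We write $|x|$ for the Euclidean norm of a vector and $|x|_\infty$ for its maximum norm. We put $\mathrm d(x,y)=|x-y|_\infty$ and $\mathrm d(A,B)=\inf\{\mathrm d(x,y):x\in A,\ y\in B\}$. The symbol $|A|$ means cardinality for index sets and Lebesgue measure for regions of $\mathbb R^d$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

For σ-algebras $\mathcal F$ and $\mathcal G$, let

$$
\alpha(\mathcal F,\mathcal G)=\sup\{|P(F\cap G)-P(F)P(G)|:F\in\mathcal F,\ G\in\mathcal G\}.
$$

For $c,r\ge0$, the mixing coefficients of a point process $\mathbf X$ and of a random field $Y$ on $\mathbb L\subset\mathbb Z^d$ are

$$
\begin{aligned}
\alpha^{\mathbf X}_{c,\infty}(r)&=\sup\big\{\alpha\big(\sigma(\mathbf X\cap E_1),\sigma(\mathbf X\cap E_2)\big):\ |E_1|\le c,\ \mathrm d(E_1,E_2)\ge r\big\},\\
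\alpha^{Y}_{c,\infty}(r)&=\sup\big\{\alpha\big(\sigma(Y(\mathbf k):\mathbf k\in I_1),\sigma(Y(\mathbf k):\mathbf k\in I_2)\big):\ |I_1|\le c,\ \mathrm d(I_1,I_2)\ge r\big\}.
\end{aligned}
$$

Here $E_1,E_2$ range over Borel subsets of $\mathbb R^d$ and $I_1,I_2$ over subsets of $\mathbb L$. The coefficients are at most one, non-decreasing in $c$ and non-increasing in $r$.

We use the covariance inequality of Davydov (1968), see Doukhan (1994, Section 1.2.2, Theorem 3). Let $a,b\in(1,\infty]$ satisfy $1/a+1/b<1$. If $\xi\in L^a$ is real and $\mathcal F$-measurable, and $\zeta\in L^b$ is complex and $\mathcal G$-measurable, then

$$
|\operatorname{Cov}(\xi,\zeta)|\le 16\,\alpha(\mathcal F,\mathcal G)^{1-1/a-1/b}\,\|\xi\|_a\|\zeta\|_b, \tag{2.1}
$$

where $\operatorname{Cov}(\xi,\zeta)=\mathbb E[\xi\zeta]-\mathbb E\xi\,\mathbb E\zeta$. The cited result is for real $\zeta$ and has constant 8. Applying it to the real and imaginary parts gives (2.1).

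## 3 Central limit theorem based on a telescoping identity

Let $\{W_n\}_{n\in\mathbb N}$ be compact windows, and fix a range $R\ge0$. Given side lengths $s_n>0$, the cubes

$$
C_n(\mathbf l)=\prod_{j=1}^d(l_j-s_n/2,\ l_j+s_n/2],\qquad \mathbf l\in s_n\mathbb Z^d,
$$

partition $\mathbb R^d$. Let $C_n^{\oplus R}(\mathbf l)$ be the closed cube with centre $\mathbf l$ and side length $s_n+2R$, and let $v_n=(s_n+2R)^d$ be its volume. Put $\mathcal D_n=\{\mathbf l\in s_n\mathbb Z^d: C_n(\mathbf l)\cap W_n\ne\emptyset\}$. We study statistics

$$
T_{W_n}(\mathbf X)=\sum_{\mathbf l\in\mathcal D_n}Z_n(\mathbf l), \tag{3.1}
$$

where $Z_n(\mathbf l)=f_{n,\mathbf l,W_n}(\mathbf X)\in\mathbb R^q$ is a measurable function of $\mathbf X\cap W_n\cap C_n^{\oplus R}(\mathbf l)$. Write $\Sigma_n=\operatorname{Var}T_{W_n}(\mathbf X)$ and let $\lambda_{\min}$ denote the smallest eigenvalue. The assumptions are as follows.

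- $(\mathcal H1)$ The windows are increasing and $|\bigcup_n W_n|=\infty$.
- $(\mathcal H2)$ For some $0\le\eta<1$ we have $s_n=|W_n|^{\eta/d}$, and for some $\epsilon>0$ we have $\sup_n\alpha^{\mathbf X}_{2v_n,\infty}(r)=O(r^{-d-\epsilon})$ as $r\to\infty$.
- $(\mathcal H3)$ For some $\tau>2d/\epsilon$ we have $\sup_n\sup_{\mathbf l\in\mathcal D_n}\mathbb E|Z_n(\mathbf l)-\mathbb EZ_n(\mathbf l)|^{2+\tau}<\infty$.
- $(\mathcal H4)$ $\liminf_{n\to\infty}\lambda_{\min}(\Sigma_n/|\mathcal D_n|)>0$.

**Theorem 3.1** (Biscio and Waagepetersen, 2018). *Under $(\mathcal H1)$–$(\mathcal H4)$, the statistics (3.1) satisfy*

$$
\Sigma_n^{-1/2}\big(T_{W_n}(\mathbf X)-\mathbb ET_{W_n}(\mathbf X)\big)\xrightarrow[n\to\infty]{distr.}\mathcal N(0,I_q).
$$

**Remark 3.2.** The original version of $(\mathcal H2)$ also demands $|\mathcal D_n|=O(|W_n|/s_n^d)$ when $\eta>0$. Our proof does not use this condition, so we have omitted it. The other assumptions and the conclusion are unchanged.

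**Remark 3.3.** The same proof works if the mixing rate in $(\mathcal H2)$ and the restriction $\tau>2d/\epsilon$ in $(\mathcal H3)$ are replaced by $\tau>0$ and

$$
\sum_{r=1}^\infty r^{d-1}\sup_n\alpha^{\mathbf X}_{v_n,\infty}(r)^{\tau/(2+\tau)}<\infty,
\qquad
\lim_{r\to\infty}\sup_n\alpha^{\mathbf X}_{2v_n,\infty}(r)=0. \tag{3.2}
$$

For stationary lattice fields, conditions of this type are known from Dedecker (1998).

## 4 Discussion

Compared with the proof of Biscio and Waagepetersen, the following steps disappear.

- **Truncation.** We do not pass through bounded variables, so we need neither a moment inequality for the discarded tails nor a comparison of truncated and untruncated variances.
- **A tuned radius.** No sequence $m_n$ has to be balanced against $|\mathcal D_n|$ and $s_n$, and the cases $\eta=0$ and $\eta>0$ are treated together. This is why the condition in Remark 3.2 is not needed.
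- **An approximate variance.** The sum in (1.2) runs over all pairs, so the normalising constant is the true variance throughout.
- **The fourfold sum.** We never estimate the variance of $\sum Y_{\mathbf k}Y_{\mathbf l}$ over neighbouring pairs. Each product is decoupled from the characteristic function separately.
- **An extended Cramér–Wold device.** We standardise before projecting, so the ordinary device suffices and no upper bound on $\Sigma_n$ is required.

The Lindeberg proofs of Dedecker (1998) and Neumann (2013) also use telescoping, and a radius that is sent to infinity after the sample size. They require in addition Gaussian comparison variables and estimates of Taylor remainders, neither of which occurs here. Our two estimates (B.2) and (B.3) play the roles of conditions (B2) and (B3) in Leppänen and Stenlund (2020). Those authors expand over pairs of distances and obtain a rate of convergence for bounded summands. We stop at a single sum over lags, which is enough for Theorem 3.1, and we make no claim about rates.

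## A Proof of Theorem 3.1

We reduce the theorem to the following statement about real random fields. Its proof is in Section B.

**Theorem A.1.** *For $n\in\mathbb N$, let $Y_n$ be a real centred random field on a finite set $\mathbb L_n\subset\mathbb Z^d$, where $N_n=|\mathbb L_n|\to\infty$. Suppose that $S_n=N_n^{-1/2}\sum_{\mathbf k\in\mathbb L_n}Y_n(\mathbf k)$ has variance one, and put $\alpha_c(r)=\sup_n\alpha^{Y_n}_{c,\infty}(r)$. Assume that, for some $p>2$ and $\gamma=1-2/p$,*

*(i) $M=\sup_n\sup_{\mathbf k\in\mathbb L_n}\|Y_n(\mathbf k)\|_p<\infty$;*

*(ii) $\sum_{\mathbf h\in\mathbb Z^d}\alpha_1(|\mathbf h|_\infty)^\gamma<\infty$;*

*(iii) $\alpha_2(r)\to0$ as $r\to\infty$.*

*Then $S_n$ converges in distribution to $\mathcal N(0,1)$.*

*Proof of Theorem 3.1.* Put $\mathbb L_n=s_n^{-1}\mathcal D_n\subset\mathbb Z^d$, so that $N_n=|\mathcal D_n|$. By $(\mathcal H1)$, $|W_n|\to\infty$. The cubes indexed by $\mathcal D_n$ cover $W_n$, hence $N_n\ge|W_n|/s_n^d=|W_n|^{1-\eta}\to\infty$. After discarding finitely many $n$, we may assume that $s_n\ge1$ and, by $(\mathcal H4)$, that $\lambda_{\min}(\Sigma_n/N_n)\ge\lambda$ for some $\lambda>0$.

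Fix a unit vector $w\in\mathbb R^q$ and set

$$
Y_n(\mathbf k)=w^T(\Sigma_n/N_n)^{-1/2}\big(Z_n(s_n\mathbf k)-\mathbb EZ_n(s_n\mathbf k)\big),\qquad \mathbf k\in\mathbb L_n .
$$

Then $S_n=w^T\Sigma_n^{-1/2}(T_{W_n}(\mathbf X)-\mathbb ET_{W_n}(\mathbf X))$, which has variance one. Since $|Y_n(\mathbf k)|\le\lambda^{-1/2}|Z_n(s_n\mathbf k)-\mathbb EZ_n(s_n\mathbf k)|$, assumption $(\mathcal H3)$ gives (i) with $p=2+\tau$ and $\gamma=\tau/(2+\tau)$.

For $I\subset\mathbb L_n$, the variables $Y_n(\mathbf k)$, $\mathbf k\in I$, are functions of $\mathbf X\cap E(I)$, where $E(I)=\bigcup_{\mathbf k\in I}C_n^{\oplus R}(s_n\mathbf k)$ has volume at most $|I|v_n$. If $\mathrm d(I_1,I_2)\ge r\ge1+2R$, then $\mathrm d(E(I_1),E(I_2))\ge s_n(r-1)-2R\ge r-1-2R$. Therefore

$$
\alpha_c(r)\le\sup_n\alpha^{\mathbf X}_{cv_n,\infty}(r-1-2R),\qquad c=1,2,\quad r\ge1+2R. \tag{A.1}
$$

By $(\mathcal H2)$, $\alpha_1(r)\le\alpha_2(r)=O(r^{-d-\epsilon})$. This gives (iii). It also gives (ii), because $\tau>2d/\epsilon$ is equivalent to $(d+\epsilon)\gamma>d$. (In the setting of Remark 3.3, (ii) and (iii) follow from (A.1) and (3.2).)

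By Theorem A.1, $S_n$ converges in distribution to $\mathcal N(0,1)$. As $w$ was arbitrary, the Cramér–Wold device completes the proof. □

## B Proof of Theorem A.1

Let $\phi(t)=\mathbb Ee^{itS}$. We suppress the index $n$ until the last step and write $Y_{\mathbf k}$ for $Y_n(\mathbf k)$. The indices $\mathbf j,\mathbf k,\mathbf l$ range over $\mathbb L$.

**The identity.** For each $\mathbf k$, fix a listing of $\mathbb L$ in order of non-decreasing distance from $\mathbf k$. With respect to this listing, define

$$
S_{\mathbf k\mathbf l}(u)=N^{-1/2}\Big(uY_{\mathbf l}+\sum_{\mathbf j\text{ after }\mathbf l}Y_{\mathbf j}\Big),
\qquad
U_{\mathbf k\mathbf l}=\int_0^1e^{itS_{\mathbf k\mathbf l}(u)}\,du .
$$

Then $|U_{\mathbf k\mathbf l}|\le1$ and $e^{itS_{\mathbf k\mathbf l}(1)}-e^{itS_{\mathbf k\mathbf l}(0)}=itN^{-1/2}Y_{\mathbf l}U_{\mathbf k\mathbf l}$. When we sum over $\mathbf l$, the left-hand sides telescope, so for every $\mathbf k$,

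$$
e^{itS}-1=itN^{-1/2}\sum_{\mathbf l}Y_{\mathbf l}U_{\mathbf k\mathbf l}.
$$

Since the $Y_{\mathbf k}$ are centred,

$$
\phi'(t)=iN^{-1/2}\sum_{\mathbf k}\mathbb E\big[Y_{\mathbf k}(e^{itS}-1)\big]=-\frac tN\sum_{\mathbf k,\mathbf l}\mathbb E[Y_{\mathbf k}Y_{\mathbf l}U_{\mathbf k\mathbf l}].
$$

As $N^{-1}\sum_{\mathbf k,\mathbf l}\mathbb E[Y_{\mathbf k}Y_{\mathbf l}]=\operatorname{Var}S=1$, we obtain

$$
\phi'(t)+t\phi(t)=-\frac tN\sum_{\mathbf k,\mathbf l}\Delta_{\mathbf k\mathbf l},
\qquad
\Delta_{\mathbf k\mathbf l}=\mathbb E\big[Y_{\mathbf k}Y_{\mathbf l}(U_{\mathbf k\mathbf l}-\phi(t))\big]. \tag{B.1}
$$

We now bound $\Delta_{\mathbf k\mathbf l}$ in two ways. Put $r=\mathrm d(\mathbf k,\mathbf l)$.

**A summable bound.** The variable $Y_{\mathbf l}(U_{\mathbf k\mathbf l}-\phi(t))$ has $L^p$ norm at most $2M$ and involves only sites at distance at least $r$ from $\mathbf k$. Its covariance with the centred variable $Y_{\mathbf k}$ is $\Delta_{\mathbf k\mathbf l}$. Thus (2.1) with $a=b=p$ gives

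$$
|\Delta_{\mathbf k\mathbf l}|\le32M^2\alpha_1(r)^\gamma. \tag{B.2}
$$

**A vanishing bound.** Take an integer $m\ge r$ and set

$$
S'=N^{-1/2}\sum_{\mathbf j:\ \mathrm d(\mathbf j,\mathbf k)>m}Y_{\mathbf j},\qquad V=e^{itS'},\qquad G=(U_{\mathbf k\mathbf l}-V)-(\phi(t)-\mathbb EV).
$$

Then

$$
\Delta_{\mathbf k\mathbf l}=\operatorname{Cov}(Y_{\mathbf k}Y_{\mathbf l},V)+\mathbb E[Y_{\mathbf k}Y_{\mathbf l}G].
$$

Every site occurring in $S'$ comes after $\mathbf l$ in the listing. So both $S_{\mathbf k\mathbf l}(u)$, for $0\le u\le1$, and $S$ differ from $S'$ by at most $N^{-1/2}\sum_{\mathbf j:\,\mathrm d(\mathbf j,\mathbf k)\le m}|Y_{\mathbf j}|$. Since $|e^{ix}-e^{iy}|\le|x-y|$, it follows that

$$
\mathbb E|G|\le2\rho,\qquad\text{where }\rho=|t|(2m+1)^dMN^{-1/2}.
$$

Also $|G|\le4$, whence $\|G\|_{1/\gamma}\le4^{1-\gamma}(2\rho)^\gamma\le4\rho^\gamma$.

The sites occurring in $V$ are at distance at least $m-r$ from $\{\mathbf k,\mathbf l\}$, and $\|Y_{\mathbf k}Y_{\mathbf l}\|_{p/2}\le M^2$. We apply (2.1) with $a=p/2$, $b=\infty$ to the covariance, and Hölder's inequality with exponents $p/2$ and $1/\gamma$ to the other term. This gives

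$$
|\Delta_{\mathbf k\mathbf l}|\le16M^2\alpha_2(m-r)^\gamma+4M^2\rho^\gamma. \tag{B.3}
$$

**Conclusion.** Fix $t_0>0$. For $\mathbf h\in\mathbb Z^d$, let $\delta_n(\mathbf h)$ be the supremum of $|\Delta_{\mathbf k\mathbf l}|$ over $|t|\le t_0$ and over the pairs in $\mathbb L_n$ with $\mathbf l-\mathbf k=\mathbf h$. Set $\delta_n(\mathbf h)=0$ if there is no such pair.

In (B.3), let first $n\to\infty$ and then $m\to\infty$. By (iii), this shows that $\delta_n(\mathbf h)\to0$ for each $\mathbf h$. By (B.2) and (ii), $\delta_n(\mathbf h)$ is bounded by a summable function of $\mathbf h$ that does not depend on $n$. Dominated convergence gives

$$
\varepsilon_n=\sum_{\mathbf h\in\mathbb Z^d}\delta_n(\mathbf h)\xrightarrow[n\to\infty]{}0 .
$$

Each $\mathbf h$ corresponds to at most $N_n$ pairs, so (B.1) yields $|\phi_n'(t)+t\phi_n(t)|\le|t|\varepsilon_n$ for $|t|\le t_0$. For these $t$, using $\phi_n(0)=1$,

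$$
\big|\phi_n(t)-e^{-t^2/2}\big|=e^{-t^2/2}\,\Big|\int_0^te^{s^2/2}\big(\phi_n'(s)+s\phi_n(s)\big)\,ds\Big|\le\varepsilon_n\big(1-e^{-t^2/2}\big)\xrightarrow[n\to\infty]{}0 .
$$

Since $t_0$ was arbitrary, Lévy's continuity theorem proves Theorem A.1. □
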